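# Exactness of Decision-Dependent Wasserstein Balls for Bounded Losses via Submetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Junca replace a Wasserstein ball of data distributions by a ball of loss distributions, supported on the range of the loss and with radius scaled by its Lipschitz constant. We determine the bounded losses on Euclidean $\mathbb R^n$ for which this replacement is exact, for every $n$ and every finite Wasserstein order. They are the triangular waves of the distance to a convex set with empty interior, and a family of spirals that depend on two coordinates. Agreement of the worst-case variances for all samples, at one sufficiently small radius, already forces a loss into this list. The main step is the classification of all submetries from $\mathbb R^n$ onto a segment, previously available for $n\le2$. We also treat supports that are products of intervals.

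**Keywords:** Robust optimization · Wasserstein metric · Decision-dependent ambiguity · Submetry · Positive reach.

## 1 Introduction

This paper concerns the robust program

$$
\begin{cases}\min\limits_{x\in\mathcal X}&\sup\limits_{\mathbb Q\in\mathcal B_\varepsilon(\widehat{\mathbb P}_N)}\Phi(x,F,\mathbb Q)\\ \text{subject to}&\inf\limits_{\mathbb Q\in\mathcal B_\varepsilon(\widehat{\mathbb P}_N)}\mathbb E_{\mathbb Q}[G(x,\xi)]\ge\mu .\end{cases}\tag{1}
$$

Here $\Phi$ is the mean or the variance of $F(x,\xi)$, and $\mathcal B_\varepsilon(\widehat{\mathbb P}_N)$ is a $p$-Wasserstein ball around an empirical distribution on $\Xi\subseteq\mathbb R^n$.

Fonseca and Junca [3] obtain closed formulas by moving the ambiguity from $\xi$ to the scalar $F(x,\xi)$, and likewise for $G$. Their ball is centered at the empirical law of the loss, its radius is $\varepsilon$ times the Lipschitz constant, and its members are supported on the range of the loss. It contains the law of the loss under every $\mathbb Q$ in (1). We ask for which losses it contains nothing else.

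Equality holds for linear losses on $\mathbb R^n$ [12]. For worst-case means, sufficient conditions for convex unbounded losses appear in [4], where the comparison for the variance is left open. Huang, Li and Mao [6] characterize the reduction to a one-dimensional ball for several classes of risk functionals. A ball on the whole real line can never be filled by a bounded loss. It is the restriction to the range, used in [3], that makes the bounded case meaningful, and it leads to the following notion.

**Definition 1 (Submetry).** *A map $f:\Xi\to I$ onto an interval is a submetry if it sends each closed ball of $\Xi$ onto the closed ball of $I$ with the same radius and the corresponding center.*

That transport plans lift through submetries is known; see [5]. The difficulty is to find the submetries. Their fibers have positive reach, but in general need not be manifolds [7], so Segre's classification of smooth isoparametric families [8] does not apply. The unbounded case is settled.

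**Theorem 1 ([1], [7]; see [9, Theorem 3]).** *A submetry $\mathbb R^n\to\mathbb R$ is affine. A submetry $\mathbb R^n\to[0,\infty)$ is the distance to a closed convex set with empty interior.*

For a segment as target, the closest work is that of Sukhorebska [9], who gives the classification for $n=2$, including the spirals below. Her proof uses that connected fibers in the plane are points or curves. Our contributions are the following:

- We classify the submetries from Euclidean $\mathbb R^n$ onto a segment for every $n$, with no smoothness or connectedness assumption.
- We show that they are precisely the bounded losses for which the decision-dependent ball is exact, and that a single small radius detects this.
- We extend the answer to supports that are products of intervals.

Section 2 states the main results. Section 3 treats product supports, and Section 4 concludes. The proofs are in Appendix A.

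## 2 Problem formulation and main results

Throughout, $|\cdot|$ is the Euclidean norm, $d_E$ is the distance to a set $E$, and $1\le p<\infty$. Fix a decision $x$.

**Assumption 1.** *The support $\Xi$ is closed and convex, and $F(x,\cdot)$ is bounded, nonconstant and $\gamma$-Lipschitz.*

Let $\underline F$ and $\overline F$ be the infimum and supremum of $F(x,\cdot)$. We measure lengths, including $\varepsilon$, in units of $(\overline F-\underline F)/\gamma$, and put
$$f=\frac{F(x,\cdot)-\underline F}{\overline F-\underline F}.$$
Then $f$ is $1$-Lipschitz, with infimum $0$ and supremum $1$. The standard and the decision-dependent sets of loss distributions are

$$
\mathcal S_\varepsilon=\{f_\#\mathbb Q:\mathbb Q\in\mathcal B_\varepsilon(\widehat{\mathbb P}_N)\},\qquad
\mathcal D_\varepsilon=\{\nu\in\mathcal P([0,1]):W_p(\nu,f_\#\widehat{\mathbb P}_N)\le\varepsilon\}.
$$

Always $\mathcal S_\varepsilon\subseteq\mathcal D_\varepsilon$ [3, Lemma 1]. We call $f$ *exact* if equality holds for every finite sample, with repetitions allowed, and every $\varepsilon>0$.

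Put $A=f^{-1}(0)$ and $B=f^{-1}(1)$. Since $\Xi$ is convex, $f$ is a submetry onto $[0,1]$ if and only if $A$ and $B$ are nonempty and

$$f=d_A=1-d_B\quad\text{on }\Xi.\tag{2}$$

### 2.1 Risk neutral and variance cases

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

1. *The loss $f$ is exact.*
2. *For some $\varepsilon\in(0,1)$ and every sample, the mean has the same supremum and the same infimum over $\mathcal S_\varepsilon$ as over $\mathcal D_\varepsilon$.*
3. *For some $\varepsilon\in(0,\frac12)$ and every sample, the variance has the same supremum over $\mathcal S_\varepsilon$ as over $\mathcal D_\varepsilon$.*
4. *The loss $f$ is a submetry onto $[0,1]$.*

In particular, exactness does not depend on $p$. The proof, given in A.1, is elementary.

### 2.2 The exact losses

Let $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$ be the triangular wave. The following is our main result.

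**Theorem 3.** *A map $f:\mathbb R^n\to[0,1]$ is a submetry if and only if, after an isometry of $\mathbb R^n$ and possibly replacing $f$ by $1-f$, it has one of the following forms.*

*(a) $f=\Lambda\circ d_C$, where $C$ is a nonempty closed convex set with empty interior.*

*(b) $n\ge2$ and, for an integer $k\ge1$ and a real number $h\ge0$,*

$$
f(\xi)=\begin{cases}
\Lambda\big(\sqrt{\xi_1^2+\xi_2^2}\big),&\xi_2\le0,\\
\Lambda(\xi_1),&0\le\xi_2\le h,\\
\Lambda\big(k+\sqrt{(\xi_1-k)^2+(\xi_2-h)^2}\big),&\xi_2\ge h.
\end{cases}
$$

Equivalently, the theorem lists all pairs of closed sets in $\mathbb R^n$ with $d_A+d_B\equiv1$.

**Corollary 1.** *Let $\Xi=\mathbb R^n$ and let Assumption 1 hold. Then $f$ is exact if and only if it appears in Theorem 3. For every other $f$ and every $\varepsilon\in(0,\frac12)$, some sample makes the decision-dependent worst-case variance strictly larger than the standard one.*

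In case (a), the fiber $f^{-1}(\frac12)$ is disconnected because $d_C$ is unbounded. Hence we also obtain a splitting result.

**Corollary 2.** *Every submetry from $\mathbb R^n$ onto a nondegenerate segment with connected fibers factors through an orthogonal projection onto a plane.*

The proof of Theorem 3 occupies A.2–A.6. Its central step shows that almost no normal line joins two singular points of $A\cup B$. The integer focal distances along such a line would be symmetric about both points, so there would be infinitely many of them. Reflection symmetry of focal sets is a classical idea for smooth isoparametric submanifolds [10]. Here it has to be established for nonsmooth fibers, at which a normal line may end.

## 3 Newsvendor and portfolio models

These models usually restrict each coordinate of $\xi$ to an interval.

**Proposition 1.** *Let Assumption 1 hold, with $\Xi$ a product of nondegenerate closed intervals. Then $f$ is exact if and only if it is the restriction of a function in Theorem 3 that is invariant under the reflections in the facets of $\Xi$. If $\Xi=\prod_i[\alpha_i,\beta_i]$ is compact, this means that $f$ or $1-f$ equals $\Lambda(\xi_i-\alpha_i)$ for some $i$ with $\beta_i-\alpha_i\in\mathbb Z$.*

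Thus no loss that depends on two or more coordinates is exact on a compact box. This includes the return $\langle x,\xi\rangle$ of every portfolio that holds at least two assets.

For a positive inventory level, the newsvendor cost of [3] normalizes to $f(\xi)=(1-\xi)^+$ on $[0,\infty)$, which is not exact. Take $p=1$, $\varepsilon\le1$ and a single observation $\widehat\xi>1$. The decision-dependent worst-case mean is $\varepsilon$. The standard one is $\varepsilon/\widehat\xi$, because $f(\xi)\le|\xi-\widehat\xi|/\widehat\xi$ with equality at $0$ and at $\widehat\xi$.

## 4 Conclusions and future work

We have found all bounded Lipschitz losses with an exact decision-dependent ball, for Euclidean transport on $\mathbb R^n$ and on products of intervals. Exactness here refers to all samples. We do not classify the weaker situations in which only one bound on the mean, or only the optimal value of a particular program, is preserved. Explicit lists for other norms and for general convex supports remain to be found.

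## A Proofs of Lemmas and Theorems

Section A.1 proves Theorem 2. Sections A.2 and A.3 study normal lines, and A.4 and A.5 describe the singular set. Section A.6 completes the proofs of Theorem 3 and Proposition 1.

### A.1 Proof of Theorem 2

*4 implies 1.* Join each observation $\widehat\xi_i$ to nearest points of $A$ and $B$. This gives a continuous map $\sigma_i:[0,1]\to\Xi$ with $f(\sigma_i(t))=t$ and $|\sigma_i(t)-\widehat\xi_i|=|t-f(\widehat\xi_i)|$. Any $\nu\in\mathcal D_\varepsilon$ can be written as $\frac1N\sum_i\nu_i$, with probability measures $\nu_i$ satisfying
$$\frac1N\sum_i\int|t-f(\widehat\xi_i)|^p\,d\nu_i\le\varepsilon^p .$$
Then $\frac1N\sum_i(\sigma_i)_\#\nu_i$ lies in $\mathcal B_\varepsilon(\widehat{\mathbb P}_N)$ and has image $\nu$.

Clearly 1 implies 2 and 3. For the converses, note that $\mathcal B_\varepsilon(\widehat{\mathbb P}_N)$ is weakly compact and $f$ is bounded and continuous, so all extrema are attained. Also, $f$ takes every value in $(0,1)$. Fix $\xi\in\Xi$ and put $t=f(\xi)$.

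*2 implies 4.* Choose a rational $\theta$ with $0<\theta<\min\{\varepsilon^p,1-\varepsilon^p\}$, and then $\xi'$ with
$$\theta(1-t)^p+(1-\theta)(1-f(\xi'))^p=\varepsilon^p .$$
For the empirical law $\theta\delta_\xi+(1-\theta)\delta_{\xi'}$ we have $\delta_1\in\mathcal D_\varepsilon$. Hence some member of the standard ball is concentrated on $B$, and
$$\theta d_B(\xi)^p+(1-\theta)d_B(\xi')^p\le\varepsilon^p .$$
Since $d_B\ge1-f$, we get $d_B(\xi)=1-t$. The infimum gives $d_A(\xi)=t$ in the same way.

*3 implies 4.* Choose a rational $\theta\in(0,\varepsilon^p)$. Since $\varepsilon<\frac12$, there is $\lambda\in(0,1)$ with
$$\tfrac12\big(t^p+(1-t)^p\big)\big(\theta+(1-\theta)\lambda^p\big)=\varepsilon^p.$$
Choose $\xi_\pm$ with $f(\xi_-)=\lambda t$ and $f(\xi_+)=1-\lambda(1-t)$, taking $\xi_-=\xi$ if $t=0$ and $\xi_+=\xi$ if $t=1$. Use the empirical law $\theta\delta_\xi+\frac{1-\theta}2(\delta_{\xi_-}+\delta_{\xi_+})$.

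Consider assigning half of its mass to $0$ at cost $f^p$, and half to $1$ at cost $(1-f)^p$. Since $s^p-(1-s)^p$ is strictly increasing, the monotone assignment is the unique cheapest one. It costs $\varepsilon^p$ and splits the atom at $\xi$.

Thus $\mathcal D_\varepsilon$ contains $\frac12(\delta_0+\delta_1)$, the unique law of maximal variance on $[0,1]$. By hypothesis, some transport plan on $\Xi$ of cost at most $\varepsilon^p$ sends half of the mass to $A$ and half to $B$. It must induce the monotone assignment and satisfy $|y-z|=|f(y)-f(z)|$ almost surely. Hence $d_A(\xi)=t$ and $d_B(\xi)=1-t$. ∎

### A.2 Normals and focal numbers

Until A.6, $f$ satisfies (2) on $\mathbb R^n$, and $S=A\cup B$. The sets $A$ and $B$ are at distance $1$ and play symmetric roles, so local arguments are written for $A$.

Let $\xi\notin S$, and let $a\in A$ and $b\in B$ be nearest points to $\xi$. Then $1\le|a-b|\le d_A(\xi)+d_B(\xi)=1$, so $\xi\in[a,b]$. Hence $a$ and $b$ are unique, and both sets have reach at least $1$.

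For $a\in S$, let $\operatorname{Nor}(a)$ be the closed convex cone of vectors $v$ with $\langle v,y-a\rangle\le o(|y-a|)$ for $y\in S$. We use these consequences of [2, Theorem 4.8].

- The nearest point map $\pi_A$ is $(1-r)^{-1}$-Lipschitz on $\{d_A\le r\}$ for $r<1$. Outside $S$ we have $\nabla f(\xi)=(\xi-\pi_A\xi)/f(\xi)$.
- The tangent cone of $A$ at $a$ is the polar of $\operatorname{Nor}(a)$, and each tangent vector $e$ satisfies $d_A(a+re)=o(r)$ as $r\downarrow0$.
- For $a\in A$, a unit vector $u$ lies in $\operatorname{Nor}(a)$ if and only if $d_A(a+u)=1$, that is,

$$\langle u,y-a\rangle\le\tfrac12|y-a|^2\qquad\text{for all }y\in A.\tag{3}$$

The unit normal bundle $\mathcal N=\{(a,u):a\in S,\ u\in\operatorname{Nor}(a),\ |u|=1\}$ is therefore closed. If $\mathcal N_A$ is its part over $A$, then $(a,u,t)\mapsto a+tu$ is a locally bi-Lipschitz homeomorphism from $\mathcal N_A\times(0,1)$ onto $\mathbb R^n\setminus S$. Since $f^{-1}(\frac12)$ is a $C^1$ hypersurface, $\mathcal N$ is a Lipschitz manifold of dimension $n-1$.

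On a Lipschitz manifold, "almost every" refers to Hausdorff measure of its dimension. By the theorems of Rademacher and Lebesgue, at almost every point of a measurable subset, the tangent cone of that subset is the whole tangent space. Consequently, if a bi-Lipschitz map of the ambient space sends the subset into the manifold, its derivative along the manifold identifies the corresponding tangent spaces at almost every point of the subset.

Define
$$L(a)=\operatorname{Nor}(a)\cap-\operatorname{Nor}(a),\qquad\Sigma=\{a\in S:\operatorname{Nor}(a)\text{ is not a line}\},\qquad\Sigma_2=\{a\in S:\dim L(a)\ge2\}.$$

**Lemma 1.**

1. *$L(a)\ne\{0\}$ for every $a\in S$, and the sets $\Sigma$ and $\Sigma_2$ are closed.*
2. *For each $a\in S$ there is an integer $m\ge2$ such that $\operatorname{dist}(v,L(a))\le m|a'-a|$ whenever $a'\in S$, $|a'-a|\le1/m$, and $v\in L(a')$ is a unit vector.*
3. *$S$ is covered by countably many closed subsets, each carrying a Lipschitz unit vector field $w$ with $w(a)\in L(a)$.*

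*Proof.* 1. Suppose $L(a)=\{0\}$. Since $\mathcal N$ is closed, there are a unit vector $e$ and $c>0$ with $\langle u,e\rangle\le-c$ for all unit normals at points near $a$. So $\partial_ed_A\le-c$ near $a$, wherever $d_A>0$. For small $t>0$, it follows that $y+te\in A$ whenever $|y-a|<ct$. But $A$ has no interior point, since $d_B=1$ on $A$.

Hence $a\in\Sigma$ exactly when $\operatorname{Nor}(a)$ contains $w,-w,u$ for an orthonormal pair $w,u$. This condition and the one defining $\Sigma_2$ are closed.

2. Choose a basis $(e_i)$ of $L(a)^\perp$ consisting of tangent vectors. With $r=|a'-a|$, choose $y_i=a+re_i+o(r)$ in $A$. Write $v=v_0+v_1$ with $v_0\in L(a)$ and $v_1\perp L(a)$. By (3) at $a'$ and at $a$, both $\langle v,y_i-a\rangle$ and $\langle v_0,y_i-a\rangle$ are $O(r^2)$. For small $r$ we also have $\max_i|\langle v_1,y_i-a\rangle|\ge cr|v_1|$, with $c>0$ depending only on $a$. Thus $|v_1|=O(r)$.

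3. On the set where part 2 holds with a given $m$ and $\dim L$ has a given value, $L$ is locally Lipschitz into a Grassmannian. Locally, project a fixed vector onto $L$ and normalize. Countably many such pieces cover $S$. Each field extends to the closure of its piece, and remains in $L$ because $\mathcal N$ is closed. ∎

Normals propagate according to the rule

$$(a,u)\in\mathcal N\ \Longrightarrow\ (a+u,-u)\in\mathcal N,\quad\text{and also }(a+u,u)\in\mathcal N\text{ if }a+u\notin\Sigma.\tag{4}$$

Call a normal $u$ at $a$ *one-sided* if $u\notin L(a)$. Call $(a,u)\in\mathcal N$ *complete* if $f(a+tu)=\Lambda(f(a)+t)$ for all $t\ge0$. Completeness is a closed condition. By (4), it holds if $a+ju\notin\Sigma$ for all integers $j\ge1$.

For $n=1$ we have $\Sigma=\emptyset$, so $f$ has form (a) with $C$ a point. From now on $n\ge2$.

Call $t\in\mathbb R$ *focal* for $z\in\mathcal N$ if the tangent cone of $\mathcal N$ at $z$ contains a vector $(e,\eta)\ne0$ with $e+t\eta=0$.

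**Lemma 2.** *Let $z=(a,u)\in\mathcal N_A$.*

1. *No $t\in(0,1)$ is focal, and $0$ is focal if and only if $a\in\Sigma$.*
2. *If $a+u,\dots,a+Ju\notin\Sigma$, then no $t\in(0,J+1)$ is focal.*
3. *If $a+ju\notin\Sigma$ for all $j\ge1$, then $D^2d_A(a+tu)\succeq0$ at every $t\in(0,1)$ where this Hessian exists.*

*Proof.* 1. Adding two instances of (3) gives $\langle u'-u,a'-a\rangle\ge-|a'-a|^2$ on $\mathcal N_A$. So tangent vectors satisfy $\langle e,\eta\rangle\ge-|e|^2$, which excludes $t\in(0,1)$.

If $a\in\Sigma$, an arc of unit normals at $a$ starts at $u$, so $0$ is focal. If $a\notin\Sigma$, then nearby points are also outside $\Sigma$. Lemma 1(2) then gives $|u'-u|=O(|a'-a|)$ near $z$, so $0$ is not focal.

2. For $1\le i\le J$, the map $(y,v)\mapsto(y+iv,v)$ sends a neighborhood of $z$ in $\mathcal N$ into $\mathcal N$, by (4) and the closedness of $\Sigma$. If $t$ is focal for $z$, then $t-i$ is focal for $(a+iu,u)$. Now apply part 1.

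3. Let $y$ be an eigenvector of the Hessian with eigenvalue $\kappa<0$. The Hessian annihilates $u$, so $y\perp u$. Differentiating $\xi\mapsto(\xi-f\nabla f,\nabla f)\in\mathcal N$ in the direction $y$ gives the tangent vector $((1-t\kappa)y,\kappa y)$. Hence $t-1/\kappa>0$ is focal, contradicting part 2. ∎

### A.3 Almost no normal line has two singular points

**Lemma 3.** *For every integer $j\ge1$, the set*
$$Z_j=\{(a,u)\in\mathcal N:\ a\in\Sigma,\ a+ju\in\Sigma,\ (a+ju,-u)\in\mathcal N\}$$
*is null in $\mathcal N$.*

*Proof.* We first prove a symmetry.

**Claim.** *Fix $t\ne0$. For almost every $(a,u)\in\mathcal N$ with $a\in\Sigma$, if $t$ is focal then so is $-t$.*

By Lemma 1(3), we may restrict $a$ to a closed set $E\subseteq\Sigma$ with a Lipschitz unit field $w(a)\in L(a)$. Extend $w$ to a Lipschitz map on $\mathbb R^n$.

The set $\{(a,\pm w(a)):a\in E\}$ is null. Indeed, its tangent vectors satisfy $|\eta|\le\operatorname{Lip}(w)|e|$, whereas $0$ is focal at each of its points. So it nowhere has the full tangent cone of $\mathcal N$.

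We pass to the $n$-dimensional Lipschitz manifold $\widetilde{\mathcal N}=\{(a,ru):(a,u)\in\mathcal N,\ r>0\}$. Almost everywhere, its tangent space consists of the vectors $(e,r\eta+\lambda u)$, with $(e,\eta)\in T_{(a,u)}\mathcal N$ and $\lambda\in\mathbb R$. Here $e,\eta\perp u$. Therefore $\pm t$ is focal for $(a,v/|v|)$ exactly when the linear map

$$T_{(a,v)}\widetilde{\mathcal N}\to\mathbb R^n,\qquad(e,\eta)\mapsto\pm|v|e+t\eta,\tag{5}$$

is singular.

Suppose the claim fails. Then there is a compact set $Y\subset\widetilde{\mathcal N}$ of positive measure on which $a\in E$, $v\notin\mathbb Rw(a)$, and (5) is singular with the plus sign but not with the minus sign.

Consider the bi-Lipschitz maps $\Psi_s(a,v)=(a,v+sw(a))$. Since $w(a)\in L(a)$, the sets $\Psi_{-s}(Y)$ with rational $s\in[0,1]$ lie in one compact subset of $\widetilde{\mathcal N}$. Their measures are bounded away from zero. By the reverse Fatou lemma, the points that belong to infinitely many of them form a set of positive measure.

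Choose such a point $z=(a,v)$ outside the countably many exceptional null sets for differentiation. Let $W$ be the derivative at $z$ of $(a',v')\mapsto w(a')$ along $\widetilde{\mathcal N}$. For infinitely many $s$, we have $\Psi_s(z)\in Y$ and
$$T_{\Psi_s(z)}\widetilde{\mathcal N}=\{(e,\eta+sW(e,\eta)):(e,\eta)\in T_z\widetilde{\mathcal N}\}.$$

Let $\Delta(r,s)$ be the determinant, in fixed bases, of
$$(e,\eta)\mapsto re+t\big(\eta+sW(e,\eta)\big)\qquad\text{on }T_z\widetilde{\mathcal N}.$$
This is a polynomial in $(r,s)$. With $\chi(s)=|v+sw(a)|^2$, there are polynomials $\Delta_0,\Delta_1$ such that
$$\Delta\big(\pm\sqrt{\chi(s)},s\big)=\Delta_0(s)\pm\sqrt{\chi(s)}\,\Delta_1(s).$$
The expression with the plus sign vanishes for infinitely many $s$, so $\Delta_0^2=\chi\Delta_1^2$ identically. Since $v\notin\mathbb Rw(a)$, the quadratic $\chi$ has two simple complex roots. Comparing multiplicities gives $\Delta_0=\Delta_1=0$. Then the expression with the minus sign vanishes too, contrary to the choice of $Y$. This proves the claim.

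Now the linear involution $\iota(a,u)=(a+ju,-u)$ preserves $Z_j$. For almost every $z=(a,u)\in Z_j$, it maps $T_z\mathcal N$ onto $T_{\iota z}\mathcal N$. Hence $t$ is focal for $z$ if and only if $j-t$ is focal for $\iota z$.

Apply the claim, for all nonzero integers $t$, at both $z$ and $\iota z$. The set of integer focal numbers of $z$ contains $0$ and is symmetric about both $0$ and $j$. It therefore contains $2j\mathbb Z$.

However, the focal numbers are the zeros of the determinant of $(e,\eta)\mapsto e+t\eta$, as a map from $T_z\mathcal N$ to $u^\perp$. This is a polynomial in $t$ that does not vanish at $\frac12$, by Lemma 2(1). It has finitely many zeros, so $Z_j$ is null. ∎

**Lemma 4.** *Let $O$ be an open subset of $\mathcal N$ whose base points lie in $\Sigma$. Then every $(a,u)\in O$ is complete, and*

$$\langle u,y-a\rangle\le0\qquad\text{for all }y\in S\text{ near }a.\tag{6}$$

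*In particular, this holds for every one-sided unit normal.*

*Proof.* By (4) and Lemma 3, almost every $(a,u)\in O$ satisfies $a+ju\notin\Sigma$ for all $j\ge1$. These pairs are complete and dense in $O$, so all pairs in $O$ are complete.

We may assume $O\subseteq\mathcal N_A$. By Lemma 2(3), $D^2d_A\succeq0$ almost everywhere on the open set $\{a+tu:(a,u)\in O,\ 0<t<1\}$. Since $\nabla d_A$ is locally Lipschitz there, $d_A$ is locally convex there. For $y\in A$ near $a$, this gives
$$\tfrac12\ge d_A(y+u/2)\ge d_A(a+u/2)+\langle u,y-a\rangle=\tfrac12+\langle u,y-a\rangle .$$

Finally, the one-sided pairs are those with $(a,-u)\notin\mathcal N$. They form an open set with base points in $\Sigma$. ∎

### A.4 Local structure of the extreme fibers

We use the Tietze–Nakajima theorem: a closed, connected, locally convex subset of Euclidean space is convex [11]. We also need the following elementary criterion.

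**Lemma 5.** *Let $E$ be closed, and let $D$ be an open ball in which each point $q$ has a unique nearest point $\pi(q)\in E$. Suppose that, for each $q\in D$, we have $\langle q-\pi(q),y-\pi(q)\rangle\le0$ for all $y\in E$ near $\pi(q)$. Then $E\cap D$ is convex.*

*Proof.* Uniqueness makes $\pi$ continuous. For $q\notin E$ and $u=(q-\pi(q))/d_E(q)$, we get $d_E(q')\ge\langle u,q'-\pi(q)\rangle$ for $q'$ near $q$, with equality at $q$. For $q\in E$, the zero function has the same property. So $d_E$ has a local affine support at each point of $D$. This implies convexity: otherwise, on some segment, the first point where $d_E$ exceeds its chord by the maximal amount would have no such support. ∎

**Lemma 6.** *Let $a\in A\setminus\Sigma_2$. Near $a$, write $L(y)=\mathbb Rw(y)$ with $w$ a continuous unit field. Let $\omega$ be a unit vector with $\langle\omega,w(a)\rangle>0$, and let $P$ be the orthogonal projection onto $\omega^\perp$. Then a neighborhood of $a$ in $A$ is the graph of a $C^{1,1}$ function over a convex set $K\subset\omega^\perp$ with nonempty interior. For $y\in A$ near $a$,*

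$$\operatorname{Nor}(y)=\mathbb Rw(y)+\operatorname{Nor}_K(Py),\tag{7}$$

*where $\operatorname{Nor}_K$ is the normal cone in $\omega^\perp$. In particular, $y\in\Sigma$ if and only if $Py\in\partial K$. Moreover, $w$ is $72$-Lipschitz near $a$.*

*Proof.* The continuous field $w$ exists because $\Sigma_2$ and $\mathcal N$ are closed. Put $c=\frac12\langle\omega,w(a)\rangle$. Let $E=A\cap\overline B(a,r)$, with $r\le c/2$ so small that $\langle\omega,w\rangle\ge c$ on $E$. By (3), $|\langle w(y),z-y\rangle|\le\frac c2|z-y|$ for $y,z\in E$. Splitting $z-y$ along $\omega$ and $\omega^\perp$ gives

$$|z-y|\le c'|Pz-Py|,\qquad c'=2+2/c.\tag{8}$$

Let $q\in\omega^\perp\setminus PE$ be close to $Pa$, and let $Py$ be a nearest point of $PE$. Then $y$ is close to $a$, and $q-Py\in\operatorname{Nor}(y)$. This normal is orthogonal to $\omega$, so it is one-sided and satisfies (6).

If $Pz$ is another nearest point, then (3) and (8) give
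$$|Pz-Py|^2=\langle q-Py,z-y\rangle+\langle q-Pz,y-z\rangle\le c'^2d_{PE}(q)\,|Pz-Py|^2.$$
So nearest points are unique for $q$ close to $Pa$. By Lemma 5, the intersection $K$ of $PE$ with a small closed ball about $Pa$ is convex.

By (8), $\operatorname{Nor}(y)\cap\omega^\perp=\operatorname{Nor}_K(Py)$ for $y$ near $a$, which gives (7). Since $\dim L(a)=1$, the cone $\operatorname{Nor}_K(Pa)$ contains no line. Hence $K$ has nonempty interior.

Write $y=q+\psi(q)\omega$ and $g(q)=-Pw(y)/\langle w(y),\omega\rangle$. By (3) and (8),
$$|\psi(q')-\psi(q)-\langle g(q),q'-q\rangle|\le\tfrac\beta2|q'-q|^2,\qquad\beta=c'^2/c .$$
Thus $\frac\beta2|q|^2\pm\psi$ are both convex, and $g=\nabla\psi$ is $\beta$-Lipschitz on $K$. For $\omega=w(a)$ we have $\beta=72$. The last assertion follows from $w=(\omega-g)/|\omega-g|$. ∎

The next lemma rules out a hypersurface that narrows to a cusp.

**Lemma 7.** *The set $\Sigma_2$ is open in $S$.*

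*Proof.* Otherwise there are points of $S\setminus\Sigma_2$ at arbitrarily small distance $\rho>0$ from $\Sigma_2$. Take one of them, say in $A$, as the origin. Choose $a^*\in\Sigma_2$ with $|a^*|=\rho$, and put $E=\{y\in A:|y|<\rho\}$.

For $y\in A$ with $0<|y|\le\rho$, the path $\lambda\mapsto\pi_A(\lambda y)$, $0\le\lambda\le1$, joins $0$ to $y$ and has length at most $2\rho$. Moreover,
$$|\pi_A(\lambda y)|\le\lambda|y|+d_A(\lambda y)\le|y|.$$
The last inequality is strict for $\lambda<1$. Otherwise $-y\in\operatorname{Nor}(y)$, and (3) would give $|y|\le|y|^2/2$. Hence $a^*\in\overline E$, and $A\cap\overline B(0,\rho')$ is connected for every $\rho'<\rho$.

Put $\omega=w(0)$. Following these paths and using Lemma 6, we can choose $w$ continuously on $E$ with $|w-\omega|\le144\rho$. For small $\rho$, estimate (8) then holds on all of $E$ with $c'=6$.

Thus $E$ is the graph of a function $\psi$ over $K=PE$, and $K$ is locally convex by Lemma 6. We have $|\psi|\le\rho$ and $|\nabla\psi|=O(\rho)$, and $\nabla\psi$ is locally Lipschitz with an absolute constant. So $\psi\nabla\psi$ is locally $O(\rho)$-Lipschitz, and $|q|^2+\psi(q)^2$ is locally convex on $K$ for small $\rho$.

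Its sublevel sets $P(A\cap\overline B(0,\rho'))$, for $\rho'<\rho$, are therefore compact, connected and locally convex, hence convex. Their increasing union $K$ is convex and has nonempty interior.

Since $\dim L(a^*)\ge2$, there is a unit vector $v\in L(a^*)\cap\omega^\perp$. By (3) and (8),
$$|\langle v,q-Pa^*\rangle|\le18|q-Pa^*|^2\qquad(q\in\overline K).$$
Apply this along segments issuing from $Pa^*\in\overline K$. We get $v\perp K-Pa^*$, which contradicts the nonempty interior of $K$. ∎

### A.5 The singular set lies in hyperplanes

**Lemma 8.** *Suppose $\Sigma_2=\emptyset$. On each component $\Gamma$ of $\Sigma$, the line $L=\mathbb Rw$ is constant, and $\Gamma$ lies in a hyperplane orthogonal to $w$.*

*Proof.* By Lemma 6, $\Sigma$ is a Lipschitz manifold of dimension $n-2$, and local choices of $w$ are Lipschitz. For $n=2$ there is nothing to prove. By (3), every Lipschitz curve $\sigma$ in $\Sigma$ satisfies $\langle w(\sigma),\sigma'\rangle=0$ almost everywhere. So it suffices to show that the derivative $Dw$ along $\Sigma$ vanishes almost everywhere.

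*Step 1.* We show that, for almost every $a\in\Sigma$,

$$\langle Dw(a)e,e\rangle=0\qquad(e\in T_a\Sigma).\tag{9}$$

Work in a chart from Lemma 6. By Alexandrov's theorem, $\partial K$ is twice differentiable almost everywhere. So for almost every $a$ there is a unit vector $u\in\operatorname{Nor}_K(Pa)$ with $\langle u,y-a\rangle=O(|y-a|^2)$ for $y\in\Sigma$.

For every $s>0$, the normals $u\pm sw(a)$ are one-sided. By (6), $s|\langle w(a),y-a\rangle|\le|\langle u,y-a\rangle|$ near $a$. As $s$ is arbitrary, $\langle w(a),y-a\rangle=o(|y-a|^2)$ on $\Sigma$.

Take a Lipschitz curve $\sigma(t)=a+te+o(t)$ in $\Sigma$. Expanding $w$ and integrating by parts,
$$\langle w(a),\sigma(t)-a\rangle=-\int_0^t\langle w(\sigma)-w(a),\sigma'\rangle=-\tfrac{t^2}2\langle Dw(a)e,e\rangle+o(t^2).$$
This proves (9).

*Step 2.* For $a\in\Sigma$, the normals $\pm w(a)$ are limits of one-sided unit normals, so they are complete. Hence $L(a+jw(a))=\mathbb Rw(a)$ for every integer $j$.

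For $j\ne0$, let $E_j$ be the set of $a\in\Sigma$ in the chart for which $b=a+jw(a)\in\Sigma$. Locally, choose the sign of $w$ near $b$ so that $w(b)=w(a)$. The map $a\mapsto b$ on $E_j$ then has the Lipschitz inverse $b\mapsto b-jw(b)$. So for almost every $a\in E_j$, identity (9) holds at both $a$ and $b$, and $a$ is a density point of $E_j$.

For $e\in T_a\Sigma$ and $\eta=Dw(a)e$, differentiation gives $e+j\eta\in T_b\Sigma$ and $Dw(b)(e+j\eta)=\eta$. Thus $\langle\eta,e\rangle=0=\langle\eta,e+j\eta\rangle$, so $\eta=0$.

*Step 3.* Suppose $a\in\Sigma$ lies in no $E_j$, and fix $J\ge1$. For $y\in A$ near $a$, none of the points $y+jw(y)$ with $0<|j|\le J$ is in $\Sigma$.

At almost every such $y\notin\Sigma$, the $C^{1,1}$ hypersurface $A$ has a symmetric shape operator. If $\kappa\ne0$ is one of its eigenvalues, then $1/|\kappa|$ is focal for one of $(y,\pm w(y))$. Lemma 2(2) gives $|\kappa|\le1/J$. Since $K$ is convex with nonempty interior, $w$ is $(c'/J)$-Lipschitz on a neighborhood of $a$ in $A$. Letting $J\to\infty$ gives $Dw(a)=0$. ∎

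### A.6 Proofs of Theorem 3 and Proposition 1

*Proof (Theorem 3).* The functions in (a) and (b) are $1$-Lipschitz. In (b) the formulas agree on the interfaces because $\Lambda$ is symmetric about every integer. In both cases, every point lies on a unit segment along which $f$ runs from $0$ to $1$. Hence (2) holds.

Conversely, suppose that (2) holds.

*Case 1: $\Sigma_2\ne\emptyset$.* By Lemma 7, the normals over $\Sigma_2$ form an open subset of $\mathcal N$. By Lemma 4, they are complete and satisfy (6). Lemma 5 then shows that $\Sigma_2$ is locally convex.

A component $C$ of $\Sigma_2$ is therefore closed, convex and open in $S$, and it has empty interior in $\mathbb R^n$. Its normal rays are complete and cover $\mathbb R^n$. Thus $f=\Lambda(f(C)+d_C)$ with $f(C)\in\{0,1\}$, which is (a).

*Case 2: $\Sigma_2=\emptyset$.* With Lemma 8 available, the gluing follows the pattern of the planar argument in [9].

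Let $\Gamma$ be a component of $\Sigma$, contained in a hyperplane $H\perp w$. By Lemma 6 with $\omega=w$, it is a closed connected hypersurface of $H$ that locally bounds a convex body $K$. By Jordan–Brouwer separation, $\Gamma$ divides $H$ into two sides. The side occupied by the local bodies $K$ is determined by (7), and is constant along $\Gamma$. Its closure $C$ is connected and locally convex, hence convex.

By (7), the open rays that leave $\Gamma$ along one-sided normals fill the open set
$$U_\Gamma=(H\setminus C)+\mathbb Rw .$$
These normals are complete, so

$$f=\Lambda(f(\Gamma)+d_C)\quad\text{on }\overline{U_\Gamma}.\tag{10}$$

For $\xi\notin S$, define its *track* as the largest interval of the line $\xi+\mathbb R\nabla f(\xi)$ that contains $\xi$ and on which $f(\xi+t\nabla f(\xi))=\Lambda(f(\xi)+t)$. A track can end only at a point of $S$ where the direction into the track is a one-sided normal. Therefore $\xi\in U_\Gamma$ exactly when its track is a half-line with endpoint in $\Gamma$, and all other tracks are whole lines. In particular, the sets $U_\Gamma$ are pairwise disjoint.

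Each $U_\Gamma$ is a nonempty union of open half-spaces, and disjoint half-spaces have opposite normals. So $\Sigma$ has at most two components. If it has two, the sets $U_\Gamma$ are opposite half-spaces. In every case, $\Omega=\mathbb R^n\setminus\bigcup_\Gamma U_\Gamma$ is closed and convex, and $\Sigma\subseteq\partial\Omega$.

The track of a point of $\operatorname{int}\Omega\setminus S$ is a whole line that misses every $U_\Gamma$. By convexity it stays in $\operatorname{int}\Omega$, so it misses $\Sigma$. Lemma 2(3), applied to both $A$ and $B$, gives $D^2f=0$ almost everywhere on $\operatorname{int}\Omega\setminus S$. Hence $f$ is locally affine there.

Near a point $a\in S\cap\operatorname{int}\Omega$, the set $S$ is a graph, and the gradients of $f$ on its two sides are $\pm w(a)$. So locally on $\operatorname{int}\Omega$ we have $f=\Lambda\circ\ell$, with $\ell$ affine and $|\nabla\ell|=1$. Two such functions that agree on an open set agree everywhere. Thus one such formula holds on all of $\Omega$, provided $\Omega$ has interior points.

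For $a\in\Gamma$, the line $a+\mathbb Rw$ lies in $\Omega$, and $f(a+tw)=\Lambda(f(a)+t)$. This forces $\nabla\ell=\pm w$ and

$$f(\xi)=\Lambda\big(f(a)+\langle w,\xi-a\rangle\big)\quad\text{on }\Omega.\tag{11}$$

If $\Omega$ has no interior, it is the hyperplane $\Gamma+\mathbb Rw$, and (11) follows from (10). Three possibilities remain.

- If $\Sigma=\emptyset$, then $f=\Lambda\circ\ell$. This is (a) with $C=\{\ell=0\}$.
- If $\Sigma$ is connected, then $\Omega=C+\mathbb Rw$, and (10) and (11) give (a).
- If $\Sigma$ has two components, they are affine subspaces of codimension two, one in each boundary hyperplane of the slab $\Omega$. By (11), they have the same line $\mathbb Rw$. Choose coordinates in which $w$ is the first basis vector, the half-spaces are $\{\xi_2<0\}$ and $\{\xi_2>h\}$, and
$$\Gamma_1=\{\xi_1=\xi_2=0\},\qquad\Gamma_2=\{\xi_1=k,\ \xi_2=h\},\qquad k\ge0.$$
We may assume $f(\Gamma_1)=0$. Then $\Lambda(k)=f(\Gamma_2)\in\{0,1\}$, so $k$ is an integer. Equations (10) and (11) give (b) if $k\ge1$. If $k=0$, they give (a) with $C=\{\xi_1=0,\ 0\le\xi_2\le h\}$. ∎

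*Proof (Proposition 1).* Let $\phi:\mathbb R^n\to\Xi$ fold each coordinate into its interval by successive reflections. This map is $1$-Lipschitz and invariant under the group generated by the facet reflections, and $\phi(y)$ lies in the orbit of $y$. Hence $d_{\phi^{-1}(E)}=d_E\circ\phi$ for every nonempty closed $E\subseteq\Xi$. So $f$ satisfies (2) on $\Xi$ if and only if $f\circ\phi$ satisfies it on $\mathbb R^n$. Theorems 2 and 3 give the first assertion.

If $\Xi$ is compact, then $f\circ\phi$ and its singular set $\Sigma$ have $n$ independent periods. For every function in Theorem 3, the set $\Sigma$ lies in a hyperplane. It must therefore be empty, so $f\circ\phi=\Lambda\circ\ell$. Each coordinate reflection preserves $\nabla\ell$ up to sign, so $\nabla\ell$ is parallel to a coordinate axis, say the $i$-th. Invariance under the reflections in $\{\xi_i=\alpha_i\}$ and $\{\xi_i=\beta_i\}$ holds exactly when $\ell$ takes integer values on both. ∎
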